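**Highlights**

Claude

*Autonomous unpublished manuscript*

- An aggregate that matches Expected Shortfall must contain a single engine that locates Value-at-Risk.
- With many assets and three-valued returns, the smallest library that always passes validation has $\exp\{\Theta(n/(p\delta^2))\}$ engines.
- With a fixed number $n\ge4$ of assets, it grows exponentially in a power of $1/\delta$.
- Mixing distributions needs only polynomially many engines when $n$ is fixed.

# Engine-Library Size for Validated Aggregation of Expected Shortfall Risk Functions

**Abstract**

Validation-calibrated portfolio optimization certifies a decision only when some convex aggregate of its risk engines matches the true Expected Shortfall function up to an additive constant. We bound the smallest number $M^*$ of fixed engines that achieves this, at tolerance $\delta$, for every bounded return law. The setting is the long-only simplex of $n$ assets with tail probability $p\le1/4$. For small $\delta$ and $n\ge p^{-1}+\delta^{-a}$, with any fixed $a>0$, we show that $\log M^*$ has order $n/(p\delta^2)$ up to a factor $\log(1/\delta)$. For three-valued returns the order is exact. For fixed $p$ and fixed $n\ge4$, $\log M^*$ grows as $\delta\to0$ with an exponent between $2-12/(n+3)$ and $2-6/(n+3)$. Mixing distributions needs at most $(1+2/\delta)^n$ engines. The lower bounds allow arbitrary convex engines and nonnegative weights, and they persist for engines trained on samples below an explicit size. They limit model fit and the resulting certificate, and do not bound the regret of a particular portfolio from below.

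*Keywords:* Expected Shortfall, model validation, risk aggregation, model-class rejection, lower bound

## 1. Introduction

An institution with several tail-risk models can combine them in two ways. It can mix their return distributions, as in the worst-case model of Zhu and Fukushima (2009). It can also average their outputs, as in forecast combination (Taylor, 2020; Wu et al., 2026). For Expected Shortfall (ES), these operations give different answers.

Fan (n.d.) builds a portfolio method on the second operation. Validation data select the acceptable convex aggregates of finitely many ES functions, and a minimax-regret portfolio is computed against them. Linearity in the aggregation weights makes the acceptance set a polytope. The resulting regret certificate contains an accepted model discrepancy, together with validation, audit-coverage, and optimization errors.

More data, audits, and computation reduce the last three errors. The first is tied to the engine library: a tolerance that the library cannot meet leads to rejection of the whole model class. Fan suggests enlarging or retraining the library in that event, but leaves open how large it must become.

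We answer this question through the following implication, which holds for a suitable family of return laws:

$$\textit{an aggregate matches ES}\;\Longrightarrow\;\textit{one engine locates Value-at-Risk on most test portfolios}.$$

Averaging therefore cannot assemble this information from engines that each hold a small part of it.

The contributions are the following. Throughout, returns are bounded by one, portfolios are long-only, and $p\le1/4$.

(i) We prove the implication above for arbitrary convex engines, using one inequality between three second differences.

(ii) For any fixed integer $r\ge1$, small $\delta$, and $n\ge p^{-1}+\delta^{-2/r}$, the logarithm of the necessary library size has exact order $n/(p\delta^2)$ for three-valued returns. For general returns the same holds up to a factor $\log(1/\delta)$.

(iii) For fixed $n\ge4$ and small $\delta$, at least $\exp\{c_n\delta^{-2(n-3)/(n+3)}\}$ engines are needed, even when the true law only reweights $\delta^{-2}$ known scenarios. For fixed $p$, an upper bound has exponent $2n/(n+3)$, up to a logarithm.

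(iv) Below these sizes, and with a correspondingly limited training sample, there is a law under which Fan's procedure, with high probability, rejects or reports a certificate above $\delta$.

The closest geometric work concerns indecomposability. Shephard (1964) found obstructions to approximating polytopes by Minkowski sums, and Johansen (1974) showed that extremal convex functions are dense in two variables. Bakaev et al. (2025) and Bakaev and Yehudayoff (2026) study such obstructions for polytopes of limited depth. Those results restrict the type of the summands. Here the summands are unrestricted, their number is limited, and the targets are ES functions at a prescribed level.

Two ingredients come from complexity theory. Extracting one good component from a nonnegative combination by a linear functional is the hyperplane-separation method for nonnegative rank; see Rothvoss (2017). Encoding of order $n/\delta^2$ bits in conjunction frequencies follows Kasiviswanathan et al. (2010) and Liberty et al. (2016). Their bounds alone say nothing about aggregation, because frequencies are linear in the law and are reproduced exactly by averages of point masses. Section 4 supplies the missing link, which rests on the nonlinearity of ES.

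Section 2 fixes the setting, and Section 3 gives the upper bounds. Section 4 passes from an aggregate to a single engine. Sections 5 and 6 prove the lower bounds, and Section 7 applies them to validation. Section 8 discusses limitations and concludes.

## 2. Portfolio environment and engine libraries

### 2.1. Losses and Expected Shortfall

Let $\mathcal X=\{x\in\mathbb R^n:x\ge0,\ \mathbf 1^\top x=1\}$, and let $Y=-R$ be the vector of asset losses.

**Assumption 2.1 (Normalization).** *Losses satisfy $\|Y\|_\infty\le1$, the tail probability satisfies $0<p\le1/4$, and the tolerance satisfies $0<\delta<1$.*

For a general return bound $\bar R$, replace $\delta$ by $\delta/\bar R$. For a loss $Z\in[-1,1]$, we use two standard formulas (see Rockafellar and Uryasev, 2002):

$$\mathrm{ES}(Z)=\min_{|\zeta|\le1}\Big\{\zeta+\frac1p\,\mathbb E(Z-\zeta)_+\Big\}=-1+\frac1p\int_{-1}^1\min\{p,\mathbb P(Z>z)\}\,dz.\tag{2.1}$$

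The risk function of a law $P$ is the convex function $f_P(x)=\mathrm{ES}(x^\top Y)$, where $Y\sim P$. A *scenario engine* is a function $f_Q$ with $Q$ finitely supported in $[-1,1]^n$.

### 2.2. Discrepancy and library size

For $\mathcal B\subseteq\mathcal X$, Fan's discrepancy is

$$d_{\mathcal B}(f,g)=\sup_{\mathcal B}(f-g)-\inf_{\mathcal B}(f-g).$$

Let $M^*(n,p,\delta)$ be the least number of scenario engines such that, for every law $P$ on $[-1,1]^n$, some convex combination $F$ of them satisfies $d_{\mathcal X}(F,f_P)\le\delta$. Define $M_3^*(n,p,\delta)$ in the same way for laws $P$ on $\{-1,0,1\}^n$. Clearly $M_3^*\le M^*$.

The lower bounds apply to a wider class of models. A *convex library* is any finite list of convex functions $g_1,\dots,g_M:\mathcal X\to\mathbb R$. It *fits* $P$ on $\mathcal B$ at tolerance $\delta$ if

$$d_{\mathcal B}\Big(\sum_i q_ig_i,\ f_P\Big)\le\delta\quad\text{for some }q\ge0.$$

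The functions need not be ES functions, and the weights need not sum to one.

**Definition 2.1 (Hard family).** *A nonempty finite indexed family of laws is $\Lambda$-hard on $\mathcal B$ at tolerance $\delta$ if every convex library of size $M$ fits at most a fraction $Me^{-\Lambda}$ of its members.*

The existence of such a family implies $\log M^*\ge\Lambda$.

## 3. Libraries that fit every law

### 3.1. Distribution mixing

Round each coordinate of $Y$ down to the grid $-1+\delta\mathbb Z$. Every portfolio loss, and hence every ES value, decreases by an amount in $[0,\delta]$. Thus $(1+2/\delta)^n$ single-scenario engines suffice if their *distributions* are mixed. For three-valued returns, $3^n$ such engines give an exact fit.

### 3.2. Aggregation of resampled engines

The next construction is bagging (Breiman, 1996). Its bias estimate is known up to the constant (Levy et al., 2020), and we include the short proof.

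**Proposition 3.1 (Resampling bound).**

$$\log M_3^*\le n\Big\lceil\frac1{p\delta^2}\Big\rceil\log3,\qquad \log M^*\le n\Big\lceil\frac4{p\delta^2}\Big\rceil\log\Big(1+\frac4\delta\Big).$$

*Proof.* Suppose $P$ is supported on a finite set $\Omega$, and let $\widehat P$ be the empirical law of $S$ independent draws. Then $\mathbb Ef_{\widehat P}$ is a convex combination of at most $|\Omega|^S$ scenario engines, which depend only on $\Omega$ and $S$.

Fix $x$ and $z$. Let $\pi$ and $\hat\pi$ be the true and empirical probabilities of $\{x^\top Y>z\}$, and put $\pi'=\min\{p,\pi\}$. Couple $\hat\pi$ with $\hat\pi'\sim\mathrm{Bin}(S,\pi')/S$ so that $\hat\pi'\le\hat\pi$. By Jensen's inequality and this coupling,

$$0\le\pi'-\mathbb E\min\{p,\hat\pi\}\le\mathbb E(\pi'-\hat\pi')_+\le\tfrac12\sqrt{p/S}.$$

Integration in (2.1) gives $0\le f_P-\mathbb Ef_{\widehat P}\le(pS)^{-1/2}$. This proves the first bound. For the second, first round the law down to a grid of mesh $\delta/2$. $\square$

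### 3.3. A fixed number of assets

We use Theorem 1 of Siegel (2023), which completes work of Matoušek (1996). For every probability measure $\tau$ on the unit sphere of $\mathbb R^{n+1}$ and every $K\ge1$, there is a probability measure $\tau'$ on at most $K$ points of the sphere with

$$\sup_{\|v\|_2=1}\Big|\int|v^\top y|\,d(\tau-\tau')(y)\Big|\le C_nK^{-(n+3)/(2n)}.\tag{3.1}$$

**Proposition 3.2 (Covering bound).**

$$\log M^*\le C_n\,(p\delta)^{-2n/(n+3)}\log\frac1{p\delta}.$$

*Proof.* Let $0<\varepsilon\le1/4$. Apply (3.1) to the direction of $(Y,-1)$, with the law reweighted by $\|(Y,-1)\|_2\in[1,\sqrt{n+1}]$. Uniformly over $x\in\mathcal X$ and $|\zeta|\le1$, the function $\mathbb E|x^\top Y-\zeta|$ is then within $\varepsilon$ of a sum

$$\sum_{i\le K}|(x,\zeta)^\top v_i|,\qquad K=O_n(\varepsilon^{-2n/(n+3)}),\quad\|v_i\|_2\le\sqrt{n+1}.$$

Round each $v_i$ to accuracy $\varepsilon/K$, and round $\mathbb EY$ to accuracy $\varepsilon$. Since $t_+=(t+|t|)/2$, formula (2.1) yields a list of $\exp\{O_n(K\log(1/\varepsilon))\}$ functions that approximates every $f_P$ uniformly within $O_n(\varepsilon/p)$.

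Take $\varepsilon=c_np\delta$ so that this error is at most $\delta/8$. For each list member that is used, choose a law it approximates, and round that law to a grid of mesh $\delta/8$. Every $f_P$ is uniformly within $3\delta/8$ of one resulting engine, so its discrepancy from that engine is below $\delta$. $\square$

## 4. From an aggregate to a single engine

### 4.1. Probe assets and test portfolios

Let $e_+$ and $e_-$ be the unit vectors of the last two assets. A law has a *probe of mass* $\eta\in(0,p]$ if there is an event $A$ of probability $\eta$ such that $Y=e_+-e_-$ on $A$, while the last two coordinates of $Y$ vanish off $A$.

Fix a margin $\gamma\in(0,1]$ and *test portfolios* $u_1,\dots,u_m\in\mathcal X$ supported on the first $n-2$ assets. Under a law with a probe, call test $j$

$$\textit{high}\ \text{ if }\ \mathbb P(u_j^\top Y\ge\gamma)\ge p,\qquad\quad\textit{low}\ \text{ if }\ \mathbb P(u_j^\top Y>-\gamma)\le p.\tag{4.1}$$

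These conditions place the Value-at-Risk of $u_j$ above $\gamma$ or below $-\gamma$. A test may be neither high nor low. It cannot be both, because $u_j^\top Y=0$ on $A$.

Define

$$o=\frac{e_++e_-}2,\qquad v=\frac{e_+-e_-}2,\qquad o^\pm=o\pm\gamma v,\qquad u_j^\pm=\frac{u_j+o^\pm}2.$$

The points $o$, $o^\pm$, and $u_j^\pm$ lie in $\mathcal X$. With $D(g;x,y)=g(x)+g(y)-2g\big(\frac{x+y}2\big)$, set

$$U(g)=D(g;o^+,o^-),\qquad T_j^+(g)=D(g;o^-,u_j^+),\qquad T_j^-(g)=D(g;o^+,u_j^-).$$

These functionals are linear in $g$ and nonnegative on convex functions. The points at which they evaluate $g$ form the *probe audit library* $\mathcal B$, which has at most $4m+3$ members. Replacing $g$ by $f$ changes each functional by at most $2d_{\mathcal B}(f,g)$.

### 4.2. Second differences

**Lemma 4.1 (Flat segments).** *If $P$ has a probe of mass $\eta$, then $U(f_P)=\gamma\eta/p$. Moreover, $T_j^+(f_P)=0$ for every high test, and $T_j^-(f_P)=0$ for every low test.*

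*Proof.* The portfolios $o^+$, $o$, and $o^-$ have losses $\gamma1_A$, $0$, and $-\gamma1_A$. Since $\eta\le p\le1-\eta$, their ES values are $\gamma\eta/p$, $0$, and $0$.

Put $Z=u_j^\top Y$. The portfolio $(1-s)o+su_j+tv$ has loss

$$Z_{s,t}=sZ+t1_A,$$

which equals $t$ on $A$. We compare $Z_{s,t}$ with $Z_{s,0}=sZ$ using (2.1).

Suppose test $j$ is high. On the segment from $o^-$ to $u_j^+$, we have $s\ge0$ and $t\le\gamma s$. For $z<\gamma s$, both losses exceed $z$ on $\{Z\ge\gamma\}$, so both integrands equal $p$. For $z\ge\gamma s$, neither loss exceeds $z$ on $A$, so the integrands again agree. Hence

$$\mathrm{ES}(Z_{s,t})=s\,\mathrm{ES}(Z).$$

Suppose test $j$ is low. On the segment from $o^+$ to $u_j^-$, we have $s\ge0$ and $t\ge-\gamma s$. For $z<-\gamma s$, both losses exceed $z$ on $A$, so the integrands agree. For $z\ge-\gamma s$, both exceedance events lie in $\{Z>-\gamma\}$, so truncation at $p$ has no effect. The integrals therefore differ by $\eta t$, and

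$$\mathrm{ES}(Z_{s,t})=s\,\mathrm{ES}(Z)+t\eta/p.$$

In each case $f_P$ is affine on the stated segment. $\square$

**Lemma 4.2 (Crossing inequality).** *Every convex $g$ satisfies $T_j^+(g)+T_j^-(g)\ge U(g)$.*

*Proof.* The midpoint of $o^-$ and $u_j^+$ is also the midpoint of $o$ and $u_j^-$. The same holds with the signs reversed. Convexity gives

$$\begin{aligned}T_j^+(g)&\ge g(o^-)+g(u_j^+)-g(o)-g(u_j^-),\\ T_j^-(g)&\ge g(o^+)+g(u_j^-)-g(o)-g(u_j^+).\end{aligned}$$

Add the two inequalities. $\square$

### 4.3. Aggregate-to-engine transfer

Assign to each convex $g$ a *prediction* $\hat\sigma(g)\in\{\pm1\}^m$, with $\hat\sigma_j(g)=+1$ exactly when $T_j^+(g)\le T_j^-(g)$. It does not depend on the true law. We say that $g$ *errs* on test $j$ if the test is high and $\hat\sigma_j=-1$, or if it is low and $\hat\sigma_j=+1$.

**Theorem 4.1 (Single-engine transfer).** *Let $P$ have a probe of mass $\eta$, let $\theta\in(0,1)$, and suppose*

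$$\delta\le\frac{\theta\gamma\eta}{6p}.\tag{4.2}$$

*If a convex library fits $P$ on the probe audit library at tolerance $\delta$, then one of its members errs on at most $\theta m$ tests.*

*Proof.* Define

$$W(g)=\frac1m\Big[\sum_{j\text{ high}}T_j^+(g)+\sum_{j\text{ low}}T_j^-(g)\Big].$$

When $g$ errs on test $j$, the corresponding summand is the larger of $T_j^+(g)$ and $T_j^-(g)$. By Lemma 4.2, it is at least $U(g)/2$.

Suppose every member errs on more than $\theta m$ tests. Then $W\ge\theta U/2$ on each member, and hence on every nonnegative combination $F$. If $d_{\mathcal B}(F,f_P)\le\delta$, Lemma 4.1 gives $W(F)\le2\delta$ and $U(F)\ge\gamma\eta/p-2\delta$. Therefore

$$\theta\gamma\eta/p\le(4+2\theta)\delta<6\delta,$$

which contradicts (4.2). $\square$

**Remark 4.1.** *Under mixing, ES is linear among laws that share a quantile, a fact closely related to the joint elicitability of the two quantities (Fissler and Ziegel, 2016). Theorem 4.1 goes in the opposite direction: a linear representation of ES forces agreement about the quantile.*

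## 5. Library size with many assets

**Theorem 5.1 (Order of the library size).** *For each integer $r\ge1$ there are constants $c_r,\lambda_r>0$ with the following property. Suppose*

$$\delta\le\lambda_r,\qquad n\ge p^{-1}+\delta^{-2/r}.$$

*Then there is a family of laws on $\{-1,0,1\}^n$ that is $\Lambda$-hard at tolerance $\delta$ on a set of at most $n/(p\delta^2)$ portfolios, with $\Lambda=c_rn/(p\delta^2)$. Consequently,*

$$\boxed{\ c_r\,\frac n{p\delta^2}\ \le\ \log M_3^*(n,p,\delta)\ \le\ (2\log3)\,\frac n{p\delta^2}.\ }$$

*The same lower bound holds for $\log M^*$, with an upper bound larger by a factor $O(\log(1/\delta))$.*

*Proof.* The upper bounds are Proposition 3.1. We construct the hard family in four steps.

*Step 1: parameters.* Put $\gamma=1/(4r+7)$. Choose $\lambda_r>0$ with

$$\lambda_r\le2^{-r-18}\gamma,\qquad r\lambda_r^{2/r}\le1/128.$$

Let $\ell$ be the largest power of two not exceeding $(\lambda_r/\delta)^{2/r}$, and set

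$$L=\ell^r,\qquad B=\lfloor1/(4p)\rfloor,\qquad K=n-3-B-r\ell,\qquad m=KBL.$$

Then

$$2^{-r}\lambda_r^2\delta^{-2}\le L\le\lambda_r^2\delta^{-2},\qquad B\ge\frac1{8p},\qquad K\ge\frac n2\ge64.\tag{5.1}$$

For the last inequalities, note that $B\le1/(2p)$, that $3+r\ell\le4r\ell\le\delta^{-2/r}/2$, and that $\delta^{-2/r}\ge128$. Finally, put

$$p'=2^{-r}p,\qquad\kappa=\frac1{32\sqrt L},\qquad\rho=\frac{p'}{1+\kappa},\qquad\eta=2\kappa\rho.$$

Thus $2^{-r}\kappa p\le\eta\le p'$.

*Step 2: laws.* Let $H$ be an $\ell\times\ell$ Hadamard matrix. Divide the first $n-2$ assets into

- one *anchor* asset;
- $B$ *block* assets;
- $r\ell$ *query* assets, indexed by $(l,j)\in[r]\times[\ell]$;
- $K$ *data* assets.

The law $P_\epsilon$ is indexed by an array $\epsilon=(\epsilon_{ibs})\in\{\pm1\}^m$, where $i\in[K]$, $b\in[B]$, and $s\in[\ell]^r$. It has a probe of mass $\eta$. Off the probe event, the anchor has loss $-1$. Each block, query, or data asset either *fires*, with loss $1$, or has loss $0$.

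Each scenario $(b,s,\omega)\in[B]\times[\ell]^r\times\{\pm1\}^r$ has probability $2\rho/L$. In this scenario:

- block asset $b$ fires, and no other block asset does;
- query asset $(l,j)$ fires if and only if $\omega_l=H_{js_l}$;
- data asset $i$ fires if and only if $\omega_1\cdots\omega_r=\epsilon_{ibs}$.

In one further scenario, of probability $p-p'$, all these assets fire. The mass assigned so far is

$$2^{r+1}B\rho+(p-p')+\eta\le2Bp+p\le3/4.$$

Place the remainder on a scenario in which no asset fires.

*Step 3: tests.* There is one test for each $(i,b,\mathbf j)\in[K]\times[B]\times[\ell]^r$. It gives weight $2\gamma$ to data asset $i$, to block asset $b$, and to each query asset $(l,j_l)$. It gives the remaining weight $(2r+3)\gamma$ to the anchor. Off the probe event, its loss is $\gamma$ if all $r+2$ selected assets fire, and at most $-\gamma$ otherwise.

Define

$$X_{ib\mathbf j}=L^{-1/2}\sum_s\epsilon_{ibs}\prod_{l=1}^rH_{j_ls_l}.$$

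Then $X=O\epsilon$ for an orthogonal $m\times m$ matrix $O$.

For a given $s$, exactly one $\omega$ makes the selected query assets fire. The data asset then fires precisely when $\epsilon_{ibs}=\prod_lH_{j_ls_l}$. This happens for $(L+\sqrt LX_{ib\mathbf j})/2$ values of $s$. Relabel the tests by $j\in[m]$. We obtain

$$\begin{aligned}\mathbb P(u_j^\top Y\ge\gamma)&=p-p'+\rho\,(1+X_j/\sqrt L),\\ \mathbb P(u_j^\top Y>-\gamma)&=p-p'+\rho\,(1+X_j/\sqrt L)+\eta.\end{aligned}$$

Hence test $j$ is high if $X_j\ge1/32$ and low if $X_j\le-1/32$.

With $\theta=2^{-10}$, condition (4.2) holds, because

$$\frac{\theta\gamma\eta}{6p}\ge\frac{2^{-r-18}\gamma}{\sqrt L}\ge\frac{\lambda_r}{\sqrt L}\ge\delta.$$

*Step 4: counting.* Let the family consist of those $P_\epsilon$ with $\|X\|_1\ge m/4$.

For uniformly random $\epsilon$, we have $\|X\|_2^2=m$ and $\mathbb EX_j^4\le3$. By Markov's inequality, $\|X\|_4^4\le16m$ with probability at least $13/16$. On that event, Hölder's inequality $\|X\|_2^6\le\|X\|_1^2\|X\|_4^4$ gives $\|X\|_1\ge m/4$. The family therefore contains at least $13/16$ of all arrays.

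Fix a convex $g$ with prediction $\hat\sigma$. Since $\|O^\top\hat\sigma\|_2^2=m$, Hoeffding's inequality gives

$$\mathbb P_\epsilon(\hat\sigma^\top X\ge m/8)\le e^{-m/128}.\tag{5.2}$$

For a member of the family outside this event,

$$\sum_{j:\,\hat\sigma_jX_j<0}|X_j|=\frac{\|X\|_1-\hat\sigma^\top X}2>\frac m{16}.$$

Indices with $|X_j|<1/32$ contribute at most $m/32$. The other indices are errors of $g$, and they contribute more than $m/32$. By Cauchy–Schwarz and $\|X\|_2^2=m$, there are more than $m/1024=\theta m$ of them.

By Theorem 4.1, a library can fit a member of the family only if the event in (5.2) occurs for one of its $M$ functions. The fraction fitted is thus at most

$$\tfrac{16}{13}Me^{-m/128}\le Me^{-m/256},$$

where we used $m\ge64$. By (5.1), we may take $c_r=2^{-r-12}\lambda_r^2$. Also $4m+3\le n/(p\delta^2)$. $\square$

## 6. Library size with a fixed number of assets

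The preceding construction adds assets as $\delta$ decreases. To keep $n$ fixed, we place the scenarios on an integer grid of the kind used in incidence geometry (Elekes, 2002). Integrality keeps every test loss away from zero, and Fourier inversion prescribes the quantile signs.

**Theorem 6.1 (Fixed-dimensional lower bound).** *Let $n\ge4$, $d=n-3$, and $\delta\le1/(288d^2)$. There is a family of laws, all supported on one set of at most $\delta^{-2}$ scenarios, that is $\Lambda$-hard at tolerance $\delta$ on a set of at most $\delta^{-2}$ portfolios, where*

$$\Lambda=\frac18\Big\lfloor(288d^2\delta)^{-2/(d+6)}\Big\rfloor^d\ \ge\ c_n\,\delta^{-2(n-3)/(n+3)}.$$

*Proof.* Let $k=\lfloor(288d^2\delta)^{-2/(d+6)}\rfloor\ge1$, and put

$$G=\{0,\dots,k-1\}^d,\qquad m=k^d,\qquad K=dk^2,\qquad\gamma=\frac1{2K}.$$

*Step 1: tests and scenarios.* Number the first $n-2$ assets $0,\dots,d$. For $j\in G$, the test $u_j$ gives weight $j_i/(dk)$ to asset $i\ge1$ and the remaining weight to asset $0$.

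For $z\in G$ and $l\in\{0,\dots,K\}$, define a loss vector $y_{z,l}$ by

$$(y_{z,l})_0=\frac{1/2-l}K,\qquad(y_{z,l})_i=\frac{dkz_i+1/2-l}K\quad(1\le i\le d),$$

with zero loss on the probe assets. All coordinates lie in $[-1,1]$, and

$$u_j^\top y_{z,l}=\frac{j^\top z+1/2-l}K.\tag{6.1}$$

In particular, $|u_j^\top y_{z,l}|\ge\gamma$.

*Step 2: prescribing all signs.* Let $\chi(t)=\cos(2\pi t/k)+\sin(2\pi t/k)$. The symmetric matrix

$$O_{jz}=m^{-1/2}\chi(j^\top z),\qquad j,z\in G,$$

is orthogonal. This follows by summing the identity

$$\chi(s)\chi(t)=\cos\big(2\pi(s-t)/k\big)+\sin\big(2\pi(s+t)/k\big)$$

over $z\in G$, with $s=j^\top z$ and $t=j'^\top z$.

Put $w_0=1$ and $w_l=[\chi(l)-\chi(l-1)]/2$ for $1\le l\le K$. Since $\chi(0)=\chi(K)=1$, telescoping gives

$$\chi(t)=\sum_{l=0}^Kw_l\operatorname{sgn}(t+1/2-l),\qquad t=0,\dots,K.\tag{6.2}$$

Moreover, $\sum_l|w_l|\le1+\sqrt2\,\pi dk\le6dk$.

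Given $\sigma\in\{\pm1\}^G$, define $\nu_{z,l}=m^{-1/2}(O\sigma)_z\,w_l$. Because $0\le j^\top z\le K$, equations (6.1) and (6.2) yield

$$\sum_{z,l}\nu_{z,l}\operatorname{sgn}(u_j^\top y_{z,l})=(O^2\sigma)_j=\sigma_j.\tag{6.3}$$

Since $\|O\sigma\|_1\le m$, we also have

$$1\le\|\nu\|_1\le1/\kappa,\qquad\text{where }\kappa=\frac1{6dk\sqrt m}.$$

*Step 3: laws.* Put $\rho=p/(1+\kappa)$ and $\eta=2\kappa\rho$, so that $\kappa p\le\eta\le p$. The law $P_\sigma$ has a probe of mass $\eta$, and it assigns mass $2\rho|\nu_{z,l}|/\|\nu\|_1$ to the scenario $\operatorname{sgn}(\nu_{z,l})\,y_{z,l}$. These masses total $2p$. The remaining mass lies on a scenario in which the first $n-2$ assets all have loss $-1$.

By (6.3),

$$\begin{aligned}\mathbb P(u_j^\top Y\ge\gamma)&=\rho\,(1+\sigma_j/\|\nu\|_1),\\ \mathbb P(u_j^\top Y>-\gamma)&=\rho\,(1+\sigma_j/\|\nu\|_1)+\eta.\end{aligned}$$

Thus test $j$ is high when $\sigma_j=1$ and low when $\sigma_j=-1$.

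*Step 4: counting.* Condition (4.2) holds with $\theta=1/4$, because

$$\frac{\gamma\eta}{24p}\ge\frac{\gamma\kappa}{24}=\frac1{288d^2k^{(d+6)/2}}\ge\delta.$$

By Theorem 4.1, a library fits $P_\sigma$ only if one of its predictions is within Hamming distance $m/4$ of $\sigma$. By Hoeffding's inequality, each prediction covers at most a fraction $e^{-m/8}$ of all sign vectors. The family is therefore $(m/8)$-hard.

The common support has at most $2m(K+1)+2$ points, and the audit library has at most $4m+3$. Both numbers are at most $7dk^{d+6}\le\delta^{-2}$. $\square$

Combining Theorem 6.1 with Proposition 3.2 locates the growth exponent.

**Corollary 6.1 (Growth exponent).** *For fixed $n\ge4$ and $p\le1/4$,*

$$2-\frac{12}{n+3}\le\liminf_{\delta\to0}\frac{\log\log M^*}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{\log\log M^*}{\log(1/\delta)}\le2-\frac6{n+3}.$$

**Remark 6.1.** *Every law in Theorem 6.1 is an exact mixture of at most $\delta^{-2}$ known single-scenario engines. A library may contain all of them and still fail. Passing from distribution mixing to risk aggregation can therefore enlarge the necessary library from polynomial to exponential size.*

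## 7. Model-class rejection and the regret certificate

### 7.1. Trained engines

A *training rule with budget $(N,M)$* maps $N$ observations from the true law to a convex library of size at most $M$. It may also use an independent random seed, for example to generate Monte Carlo scenarios.

**Proposition 7.1 (Training and library size).** *Suppose a family of laws on a finite set $\Omega$ is $\Lambda$-hard on $\mathcal B$ at tolerance $\delta$, and*

$$\log M+N\log|\Omega|\le\Lambda/2.\tag{7.1}$$

*For every measurable training rule with budget $(N,M)$, there is a law in the family that the trained library fits on $\mathcal B$ with probability at most $e^{-\Lambda/2}$.*

*Proof.* Fix the seed, and pool the libraries produced by all $|\Omega|^N$ possible samples. The pooled library fits at most a fraction $M|\Omega|^Ne^{-\Lambda}\le e^{-\Lambda/2}$ of the family. Any law fitted by one of the original libraries is fitted by the pooled one. Averaging over the seed and the family proves the claim. $\square$

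In the range of Theorem 5.1, condition (7.1) reads

$$N\log3+\frac{\log M}n\le\frac{c_r}{2p\delta^2}.$$

When training data are scarce in this sense, additional engines can compensate only if their number is exponential in $n/(p\delta^2)$.

### 7.2. Consequence for validation

Fan's procedure uses scenario engines, an audit library $\mathcal A$, a tolerance $\delta_0$, and an independent validation sample. Its radius $e_T$ bounds all audit estimation errors with probability at least $1-\beta$. On that event, Theorems 4.1 and 5.1 of Fan (n.d.) show that every accepted aggregate $F$ satisfies

$$d_{\mathcal A}(F,f_P)\le\delta_0+4e_T,\qquad d_{\mathcal X}(F,f_P)\le\Gamma_T:=\delta_0+4e_T+4h.\tag{7.2}$$

Here $h$ is the $\ell_1$ covering radius of $\mathcal A$ in $\mathcal X$. The reported regret certificate is $\Gamma_T$ plus nonnegative terms.

**Corollary 7.1 (Rejection or a large certificate).** *Take the family from Theorem 5.1 or Theorem 6.1, with its probe audit library $\mathcal B$. Suppose the scenario engines come from a training rule satisfying (7.1). There is a law in the family such that, for every validation design, the following statements hold with probability at least $1-\beta-e^{-\Lambda/2}$.*

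(a) *The procedure rejects the model class, or $\Gamma_T>\delta$.*

(b) *If $\mathcal A\supseteq\mathcal B$ and $\delta_0+4e_T\le\delta$, the procedure rejects the model class.*

*Proof.* Choose the law from Proposition 7.1. With the stated probability, the library does not fit it on $\mathcal B$, and (7.2) holds. Any accepted $F$ then satisfies $d_{\mathcal B}(F,f_P)>\delta$. The second inequality in (7.2) gives (a), and the first gives (b). $\square$

The obstruction is a failure of approximation. Sharper concentration bounds, longer validation samples, and denser audits cannot remove it.

## 8. Extensions, limitations, and conclusion

### 8.1. Signed weights

Nonnegativity of the weights is essential. For fixed $n$, multiply $f_P$, viewed as a function on $\mathbb R^n$, by a smooth cutoff equal to one on $\mathcal X$, and periodize. Jackson's theorem then approximates it within $\delta/4$ by a trigonometric polynomial of degree $O_n(1/\delta)$ with bounded coefficients.

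Each term depends on one linear form. Piecewise-linear interpolation at polynomially many fixed knots approximates all terms with total error $\delta/4$. On $\mathcal X$, the interpolants are signed combinations of linear functions and hinges $\max\{x^\top y,0\}$. These are multiples of one- and two-scenario engines.

Polynomially many engines therefore suffice with signed weights. Such weights, however, invalidate the epigraph formulation used in Fan's linear program.

### 8.2. Remaining gaps

The order in Theorem 5.1 is exact for three-valued returns. We have not removed the factor $\log(1/\delta)$ for general returns. Corollary 6.1 shows that the fixed-dimensional exponent is $2-\Theta(1/n)$, but does not determine it. The lower bounds do not cover $n\le3$. Their constants are very small and have not been optimized, so they describe growth rates and are not numerical guidance at typical tolerances.

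### 8.3. Scope of the lower bounds

The results are worst-case statements on the full simplex. A small library can succeed on a narrow class of laws, or when it is trained on enough data. A library that fails uniform validation may also happen to select a good portfolio. What is excluded is an accurate aggregate, and hence a small certificate based on one.

### 8.4. Conclusion

Convex aggregation of risk functions gives a polyhedral acceptance set, at an exponential cost in the number of engines needed to fit every law. For the laws constructed here, an accurate aggregate must contain an engine that already locates most of the test quantiles. In the many-asset regime with three-valued returns, this forces a library whose logarithmic size matches that of the list of all resampled scenario engines, up to a constant factor. In the worst case, a rejected model class is therefore repaired only by an exponentially large library, more training data, or a different rule for combining engines.

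## References

Bakaev, E., Brunck, F., Yehudayoff, A., 2025. Approximation depth of convex polytopes. arXiv:2507.07779.

Bakaev, E., Yehudayoff, A., 2026. A simplex-based measure of symmetry. arXiv:2607.03815.

Breiman, L., 1996. Bagging predictors. *Machine Learning* 24, 123–140.

Elekes, G., 2002. Sums versus products in number theory, algebra and Erdős geometry, in: *Paul Erdős and His Mathematics II*, pp. 241–290.

Fan, Z., n.d. Validation-calibrated risk-function ambiguity for minimax-regret portfolio optimization. Preprint.

Fissler, T., Ziegel, J.F., 2016. Higher order elicitability and Osband's principle. *The Annals of Statistics* 44, 1680–1707.

Johansen, S., 1974. The extremal convex functions. *Mathematica Scandinavica* 34, 61–68.

Kasiviswanathan, S.P., Rudelson, M., Smith, A., Ullman, J., 2010. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows, in: *Proceedings of the 42nd ACM Symposium on Theory of Computing*.

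Levy, D., Carmon, Y., Duchi, J.C., Sidford, A., 2020. Large-scale methods for distributionally robust optimization, in: *Advances in Neural Information Processing Systems* 33.

Liberty, E., Mitzenmacher, M., Thaler, J., Ullman, J., 2016. Space lower bounds for itemset frequency sketches, in: *Proceedings of the 35th ACM Symposium on Principles of Database Systems*.

Matoušek, J., 1996. Improved upper bounds for approximation by zonotopes. *Acta Mathematica* 177, 55–73.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Rothvoss, T., 2017. The matching polytope has exponential extension complexity. *Journal of the ACM* 64, Article 41.

Shephard, G.C., 1964. Approximation problems for convex polyhedra. *Mathematika* 11, 9–18.

Siegel, J.W., 2023. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

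Taylor, J.W., 2020. Forecast combinations for value at risk and expected shortfall. *International Journal of Forecasting* 36, 428–441.

Wu, J., Zhang, X., Zeng, J., 2026. Expected shortfall model averaging. arXiv:2608.26805.

Zhu, S., Fukushima, M., 2009. Worst-case conditional value-at-risk with application to robust portfolio management. *Operations Research* 57, 1155–1168.
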